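# Spurious Central Paths in the Kanzow–Schwartz Regularization of MPECs: A Sharp Bound on the Choice of the NCP-Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kanzow–Schwartz regularization replaces each complementarity constraint by inequalities built from a smooth NCP-function. Under MPEC-CPLD, limits of exact KKT points of the regularized problems are M-stationary. We study how much of this property survives when these problems are treated with a logarithmic barrier. Suppose that, near the origin, the NCP-function has a 1-Lipschitz gradient whose norm is at least $\kappa\|z\|$ on the two half-axes, where $\kappa>0$. Put
$$\tau(\kappa)=\frac{\kappa}{1+\sqrt{2(1-\kappa^2)}}.$$
Then local minimizers of the barrier function can converge to points with bi-active multipliers $\gamma>0>\nu$, for any ratio $\gamma/|\nu|<\tau(\kappa)$. Such points are not even C-stationary. This happens at every such point that satisfies MPEC-LICQ and a strict minimality condition on a branch, however the regularization and barrier parameters tend to zero.

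The constant is sharp. For $C^2$ data, under MPEC-LICQ, and with a barrier parameter of smaller order than the regularization parameter, an explicit piecewise quadratic NCP-function excludes all larger ratios. For $\kappa=1$ it is the function of Kanzow and Schwartz, and letting $\kappa$ tend to zero slowly restores M-stationarity. We also give a problem in two variables with a strongly convex objective and a single C-stationary point, whose central path leads to a different point.

**Key Words:** Mathematical programs with complementarity constraints, regularization method, logarithmic barrier, NCP-function, M-stationarity, A-stationarity.

## 1 Introduction

We consider the mathematical program with complementarity constraints (MPEC)
$$
\begin{aligned}
\min f(x)\quad\text{s.t.}\quad & g_j(x)\le 0\ \ (j=1,\dots,m),\qquad h_j(x)=0\ \ (j=1,\dots,p),\\
& G_i(x)\ge0,\quad H_i(x)\ge 0,\quad G_i(x)H_i(x)=0\ \ (i=1,\dots,q),
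\end{aligned}\tag{1}
$$
with continuously differentiable functions on $\mathbb R^n$. A regularization method approximates (1) by nonlinear programs NLP$(t)$ and lets $t\downarrow0$. Under suitable constraint qualifications, limits of KKT points of these programs are

- C-stationary for the method of Scholtes [13];
- M-stationary for the method of Kadrani, Dussault and Benchakroun [5], which relaxes each complementarity constraint to two strips touching in a single point;
- M-stationary for the method of Kanzow and Schwartz [6], which uses an L-shaped set of width $t$.

The L-shaped set is described by a smooth NCP-function. Its intended advantage over [5] is that a solver can pass from one arm to the other. Kanzow and Schwartz also point out that other NCP-functions may be used [6, Remark 3.3].

Numerical comparisons nevertheless favour the method of Scholtes [4, 11]. One explanation is given in [7]: if the regularized problems from [6] are solved only up to a small KKT residual, the limits may be merely weakly stationary. A stricter notion of approximate stationarity avoids this [1]. Recently, Lämmel and Shikhman [8] traced the difficulty to the degeneracy at the inner corner of the L-shaped set. They report better results with an interior-point solver when the same set is described by a nonsmooth max-function.

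These negative results concern first-order residuals. They do not say whether the bad points attract a solver that minimizes a merit function, or whether a better smooth NCP-function would remove them. We address both questions for *barrier minimizers*, that is, local minimizers of the logarithmic barrier function of NLP$(t)$ with parameter $\mu$. To our knowledge, their limits have not been determined before. Assuming MPEC-LICQ at the limit point, and $C^2$ data for the positive statements, we show the following.

- For every $\kappa$-regular NCP-function (Definition 3.1) and every coupling of $t$ and $\mu$, barrier minimizers can converge to points whose bi-active multipliers satisfy $0<\gamma<\tau(\kappa)|\nu|$ with $\nu<0$. This happens at each such point that is strictly minimal on the corresponding branch. The same holds, with another positive constant, for every positively homogeneous admissible function. This covers all functions proposed in [6].
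- The constant $\tau(\kappa)$ is attained by a new function $\varphi_\kappa$ when $\mu=o(t)$. If in addition $\kappa\to0$ and $t=o(\kappa)$, the limits are M-stationary.
- For the function from [6], limits of barrier minimizers are always A-stationary. If $t$ is small enough compared with $\mu$, no admissible NCP-function guarantees a stronger sign condition.

Barrier minimizers of the Scholtes regularization have M-stationary limits (Proposition 4.6). For barrier minimizers, the theoretical ranking of the methods in [13] and [6] is therefore the reverse of their ranking for exact KKT points.

Section 2 collects stationarity concepts and introduces local coordinates. Section 3 studies the NCP-functions and constructs the extremal ones. Section 4 contains the convergence results, Section 5 gives two examples, and Section 6 closes with some remarks.

We write $\|\cdot\|$ for the Euclidean norm, $X$ for the feasible set of (1), and $L:=\{(a,b)\mid a\ge0,\ b\ge 0,\ ab=0\}$.

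## 2 Preliminaries

### 2.1 Stationary Points for MPECs

For $x^*\in X$, let $I_g:=\{j\mid g_j(x^*)=0\}$. Let $I_{00}$, $I_{+0}$ and $I_{0+}$ be the sets of indices $i$ for which $(G_i(x^*),H_i(x^*))$ has the sign pattern $(0,0)$, $(+,0)$ and $(0,+)$, respectively.

**Definition 2.1.** A point $x^*\in X$ is *weakly stationary* if
$$\nabla f(x^*)+\sum_{j\in I_g}\lambda_j\nabla g_j(x^*)+\sum_{j=1}^p\zeta_j\nabla h_j(x^*)-\sum_{i\in I_{00}\cup I_{0+}}\gamma_i\nabla G_i(x^*)-\sum_{i\in I_{00}\cup I_{+0}}\nu_i\nabla H_i(x^*)=0$$
for some multipliers with $\lambda\ge0$. It is

(a) *C-stationary* if, in addition, $\gamma_i\nu_i\ge0$ for all $i\in I_{00}$;

(b) *A-stationary* if, in addition, $\max\{\gamma_i,\nu_i\}\ge0$ for all $i\in I_{00}$;

(c) *$\tau$-stationary*, for a given $\tau\ge0$, if, in addition, every $i\in I_{00}$ satisfies
$$\gamma_i,\nu_i\ge0\qquad\text{or}\qquad \nu_i<0\le\gamma_i\le\tau|\nu_i|\qquad\text{or}\qquad\gamma_i<0\le\nu_i\le\tau|\gamma_i|.$$

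Weak and C-stationarity come from [12], and for A-stationarity we refer to [3]. The scale in (c) is introduced here. Note that $0$-stationarity is exactly *M-stationarity*, and that a point is A-stationary if and only if it is $\tau$-stationary for some $\tau$.

### 2.2 MPEC-LICQ and Local Coordinates

*MPEC-LICQ* holds at $x^*$ if the constraint gradients appearing in Definition 2.1 are linearly independent. In this case the corresponding functions, together with suitable affine functions $y$ vanishing at $x^*$, form a coordinate system around $x^*$ that is as smooth as the data. All partial derivatives near $x^*$ will refer to these coordinates. We call $G_i,H_i$ with $i\in I_{00}$ the *bi-active coordinates*.

The point $x^*$ is weakly stationary if and only if
$$\partial_yf(x^*)=0\qquad\text{and}\qquad\partial_{g_j}f(x^*)\le0\quad(j\in I_g).$$
The multipliers are then unique, and $\gamma_i=\partial_{G_i}f(x^*)$, $\nu_i=\partial_{H_i}f(x^*)$.

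By $N$ we denote a closed coordinate cube centred at $x^*$, chosen so small that the constraint functions which are nonzero at $x^*$ are bounded away from zero on $N$.

## 3 Regularization

### 3.1 Regularization by Kanzow and Schwartz

Given a function $\varphi:\mathbb R^2\to\mathbb R$ and $t>0$, the program NLP$(t)$ arises from (1) by replacing the complementarity constraints with
$$G_i(x)\ge0,\qquad H_i(x)\ge0,\qquad \varphi\big(G_i(x)-t,\,H_i(x)-t\big)\le0 .$$
The choice made in [6] is
$$\varphi_{KS}(a,b)=\begin{cases}ab,& a+b\ge0,\\ -\tfrac12(a^2+b^2),&a+b<0.\end{cases}$$

**Definition 3.1.** (a) A function $\varphi$ with locally Lipschitz gradient is *admissible* if it is positive on the open positive quadrant, negative outside the closed positive quadrant, and $\nabla\varphi\ne0$ on $L\setminus\{0\}$.

(b) An admissible function is *$\kappa$-regular*, where $0<\kappa\le1$, if after multiplication by a positive constant there is a ball around the origin on which $\nabla\varphi$ is 1-Lipschitz and $\|\nabla\varphi(z)\|\ge\kappa\|z\|$ for $z\in L$.

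An admissible function vanishes on $L$. Hence $\nabla\varphi(0)=0$, which explains why $\kappa>1$ cannot occur. On each open half-axis, the gradient is a positive multiple of the unit normal pointing into the quadrant.

All admissible functions therefore give NLP$(t)$ the same feasible set, the same linearized cones and, up to scaling of multipliers, the same KKT points. In particular, Theorem 4.1 (M-stationary limits) and Theorem 4.8 (existence of multipliers) of [6] hold for all of them. The constant $\kappa$ measures, independently of scaling, how large the constraint gradient stays near the corner compared with the curvature.

The function $\varphi_{KS}$ is 1-regular. The two alternatives in [6, Remark 3.3], which belong to Mangasarian's class [10], are admissible and positively homogeneous of degrees two and three.

Throughout, we write
$$u:=-\varphi,\qquad \pi_t(r,s):=r\,s\,u(r-t,s-t).$$
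The barrier function of NLP$(t)$ with parameter $\mu>0$ is
$$F_{t,\mu}(x):=f(x)-\mu\sum_{j=1}^m\log(-g_j(x))-\mu\sum_{i=1}^q\log\pi_t\big(G_i(x),H_i(x)\big).$$
It is defined on the set
$$X^\circ(t):=\{x\mid h(x)=0,\ g(x)<0,\ 0<\min\{G_i(x),H_i(x)\}<t\ \ \forall i\}.$$
A *barrier minimizer* is a local minimizer of $F_{t,\mu}$ on $X^\circ(t)$. Multiplying $\varphi$ by a positive constant does not change these points.

The next lemma isolates the terms that play no role near $x^*$.

**Lemma 3.2.** *Let $\varphi$ be admissible.*

*(a) For $0<r_0<r_1$ there are $c,C>0$ such that*
$$u(a,-w)\ge cw,\qquad|\partial_1u(a,-w)|\le Cw\qquad(r_0\le a\le r_1,\ 0<w\le c).$$
*The same holds with the arguments of $u$ exchanged.*

*(b) Let MPEC-LICQ hold at $x^*$, and define $R_t$ by*
$$F_{t,\mu}=f-\mu\sum_{j\in I_g}\log(-g_j)-\mu\sum_{i\in I_{00}}\log\pi_t(G_i,H_i)+\mu R_t.\tag{2}$$
*Consider the points of $N$ with $0<H_j<t$ for $j\in I_{+0}$ and $0<G_j<t$ for $j\in I_{0+}$. There, the derivatives of $R_t$ with respect to $y$, to $g_j$ $(j\in I_g)$ and to the bi-active coordinates are bounded uniformly for small $t$.*

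*Proof.* (a) For $a\in[r_0,r_1]$ we have $u(a,0)=\partial_1u(a,0)=0$, while $-\partial_2u(a,0)$ has a positive lower bound. Both estimates follow from the Lipschitz continuity of $\nabla u$.

(b) The terms belonging to inactive $g_j$ have bounded derivatives. An index $j\in I_{+0}$ contributes
$$-\log G_j-\log H_j-\log u(G_j-t,H_j-t).$$
Here $H_j$ is a coordinate that is held fixed, $G_j$ is bounded away from zero, and $\partial_1u/u$ is bounded by (a). Indices in $I_{0+}$ are symmetric. $\square$

### 3.2 Trapping Slopes

For $a>w>0$ we have
$$-\log\big(-\varphi_{KS}(a,-w)\big)=-\log a-\log w .$$
In this region the barrier behaves as if NLP$(t)$ contained the constraint $G_i\ge t$, which would close the passage between the two arms. The following definition captures this effect for a general NCP-function.

**Definition 3.3.** A number $\tau>0$ is a *trapping slope* of $\varphi$ if there are vectors $d=(d_1,-1)$ and $e=(e_1,e_2)$ with
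$$0\le d_1\le e_1,\qquad -1\le e_2<0,\qquad \tau e_1-e_2<\tau d_1+1,\tag{3}$$
$$u(\rho e)\ge u(\rho d)\quad\text{for all small }\rho>0,\tag{4}$$
and if such vectors also exist for the function $(a,b)\mapsto\varphi(b,a)$.

Thus, moving from $\rho d$ to $\rho e$ lowers the linear function $\tau a-b$, while none of $a$, $b$ and $u(a,b)$ decreases.

For $0<\tau\le\kappa\le1$, put
$$Q(a,w):=\kappa aw-\frac{1-\kappa^2}{2}w^2,\qquad P(a,w):=\frac{(\tau a+w)^2}{2(1+\tau^2)},\qquad\sigma:=\frac{\kappa(1+\tau^2)-\tau}{\tau^2}.$$
Then $\sigma\ge\tau$, and comparing coefficients gives
$$Q(a,w)-P(a,w)=\frac12\Big[\Big(\frac\kappa\tau-1\Big)^2-2(1-\kappa^2)\Big]w^2-\frac{\tau^2(a-\sigma w)^2}{2(1+\tau^2)},\tag{5}$$
$$\frac{a^2+w^2}2-P(a,w)=\frac{(a-\tau w)^2}{2(1+\tau^2)}.\tag{6}$$
The square bracket in (5) is positive for $\tau<\tau(\kappa)$ and vanishes for $\tau=\tau(\kappa)$, where
$$\tau(\kappa):=\frac{\kappa}{1+\sqrt{2(1-\kappa^2)}}\le\kappa .$$

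**Lemma 3.4.** *(a) If $\varphi$ is $\kappa$-regular, every $\tau\in(0,\tau(\kappa))$ is a trapping slope.*

*(b) Every admissible, positively homogeneous function has a trapping slope.*

*Proof.* Both hypotheses are invariant under exchanging the arguments, so it suffices to construct $d$ and $e$ for $\varphi$ itself.

(a) Normalize $\varphi$ as in Definition 3.1. Near the origin,
$$|u(z)-u(z')-\nabla u(z')^T(z-z')|\le\tfrac12\|z-z'\|^2 .$$
The choice $z'=0$ gives $u(z)\le\frac12\|z\|^2$. For small $a,w>0$, the choice $z=(a,-w)$, $z'=(a+\kappa w,0)$ gives
$$u(a,-w)\ge\kappa(a+\kappa w)w-\tfrac12(1+\kappa^2)w^2=Q(a,w).$$

Let $d:=(\tau,-1)$ and $(\bar a,\bar w):=\frac\tau\kappa(\sigma,1)$. Since $\tau<\kappa$, we have
$$\bar a=\tau+\frac1\tau-\frac1\kappa>\tau,\qquad 0<\bar w<1,\qquad \tau\bar a+\bar w=1+\tau^2 .$$
Moreover, (5) yields
$$Q(\bar a,\bar w)>P(\bar a,\bar w)=\tfrac12(1+\tau^2)=\tfrac12\|d\|^2 .$$
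For small $\varepsilon>0$, the vector $e:=(1-\varepsilon)(\bar a,-\bar w)$ therefore satisfies (3) and $Q(e_1,-e_2)\ge\frac12\|d\|^2$. Hence, for small $\rho$,
$$u(\rho e)\ge\rho^2Q(e_1,-e_2)\ge\tfrac12\rho^2\|d\|^2\ge u(\rho d).$$

(b) The degree $\alpha$ of homogeneity exceeds one, because $\nabla\varphi$ is continuous, vanishes at the origin, and is not identically zero. By Lemma 3.2(a),
$$u(A,-\tfrac12)=A^\alpha u\big(1,-\tfrac1{2A}\big)\ge \tfrac c2A^{\alpha-1}\to\infty\qquad(A\to\infty).$$
Choose $A>0$ with $u(A,-\frac12)\ge u(0,-1)$. Then $d=(0,-1)$ and $e=(A,-\frac12)$ satisfy (3) and (4) for every $\tau<1/(2A)$. $\square$

### 3.3 New NCP-Functions

We now build a function for which both bounds on $u$ in the last proof are attained. Let $0<\kappa\le1$ and $\tau=\tau(\kappa)$, and let $Q,P,\sigma$ be as above. For $a\ge b$, define
$$\varphi_\kappa(a,b):=\begin{cases}\kappa ab,& b\ge0,\\ -Q(a,|b|),& b<0,\ \ a\ge\sigma|b|,\\ -P(a,|b|),& b<0,\ \ \tau|b|\le a\le\sigma|b|,\\ -\frac12(a^2+b^2),& b<0,\ \ a\le\tau|b|.\end{cases}\tag{7}$$
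For $a<b$, put $\varphi_\kappa(a,b):=\varphi_\kappa(b,a)$. If $\kappa=1$, then $\tau=\sigma=1$ and $\varphi_1=\varphi_{KS}$.

**Lemma 3.5.** *The function $\varphi_\kappa$ is admissible and $\kappa$-regular. Moreover, $u=-\varphi_\kappa$ satisfies*

*(a) $0\le\partial_1u\le-\tau(\kappa)\,\partial_2u$ for $a\ge0>b$, and symmetrically for $b\ge 0>a$;*

*(b) $|\partial_1u|,\,|\partial_2u|\le 2u/|\min\{a,b\}|$ whenever $\min\{a,b\}<0$.*

*Proof.* Adjacent formulas in (7) differ by a multiple of the square of a linear form that vanishes on their common ray. For the first two formulas this is evident, and for the others it follows from (5) and (6). Near each half of the diagonal, $\varphi_\kappa$ is a single symmetric quadratic form. Hence $\varphi_\kappa$ is continuously differentiable.

The Hessians of the four pieces have the eigenvalues $\{\kappa,-\kappa\}$, $\{1,-\kappa^2\}$, $\{0,-1\}$ and $\{-1,-1\}$. The gradient is therefore 1-Lipschitz. On $L$, its norm is $\kappa\|z\|$. The sign conditions are clear except in the second case of (7), where $Q(a,w)\ge Q(\sigma w,w)=P(\sigma w,w)>0$.

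(a) In the fourth case of (7), we have $\nabla u=(a,b)$ and $0\le a\le\tau|b|$. In the third case, $\partial_1u=-\tau\partial_2u>0$. In the second case, $\partial_1u=\kappa|b|$ does not depend on $a$, the derivative $-\partial_2u$ increases with $a$, and equality holds at $a=\sigma|b|$.

(b) For $a\ge0>b$, Euler's identity reads $a\,\partial_1u+|b|\,|\partial_2u|=2u$, with both terms nonnegative. This bounds $|\partial_2u|$, and (a) gives $|\partial_1u|\le|\partial_2u|$. The case $b\ge0>a$ is symmetric. For $a,b<0$, we have $\|\nabla u\|=2u/\|(a,b)\|$. $\square$

## 4 Convergence Properties

### 4.1 Convergence to Spurious Points

For an admissible function $\varphi$ and $s>0$, let
$$\chi(s):=\min\{\|\nabla\varphi(s,0)\|,\ \|\nabla\varphi(0,s)\|\}>0 .$$

**Theorem 4.1.** *Let $\varphi$ be admissible, let MPEC-LICQ hold at $x^*\in X$, and let $J_G,J_H\subseteq I_{00}$ be disjoint. Suppose that $x^*$ is a strict local minimizer of $f$ on*
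$$Y:=\{x\in X\mid G_i(x)=0\ (i\in J_G),\ H_i(x)=0\ (i\in J_H)\}.$$
*Then $x^*$ is weakly stationary, with multipliers $\gamma,\nu$. Let $t_k\downarrow0$ and $\mu_k\downarrow0$, and assume one of the following conditions:*

*(a) for some trapping slope $\tau$ of $\varphi$,*
$$\nu_i<0\le\gamma_i\le\tau|\nu_i|\quad(i\in J_H),\qquad\gamma_i<0\le\nu_i\le\tau|\gamma_i|\quad(i\in J_G);$$

*(b) $t_k/\chi(\mu_k)\to0$.*

*Then, for all large $k$, there are barrier minimizers $x^k$ for $(t_k,\mu_k)$ such that $x^k\to x^*$.*

If $\varphi$ is $\kappa$-regular, then (a) applies with every positive $\tau<\tau(\kappa)$, and (b) means $t_k/\mu_k\to0$.

*Proof.* Weak stationarity follows by varying the coordinates $y$ and $g_j$ within $Y$. Choose $N$ such that $f>f(x^*)$ on $(Y\cap N)\setminus\{x^*\}$. We often omit the index $k$ from $t_k$ and $\mu_k$. The first two steps adapt the classical localization argument for barrier functions [2].

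*Step 1: a restricted problem.* In case (a), let $d,e$ be as in Definition 3.3. In case (b), put $d_1:=0$. Let $D_k$ be the set of all $x\in X^\circ(t)\cap N$ that satisfy
$$H_i<t,\qquad G_i-t\ge d_1(t-H_i)\qquad(i\in J_H),\tag{8}$$
together with the mirrored conditions for $i\in J_G$. The latter use the vectors belonging to $\varphi(b,a)$.

The set $D_k$ is relatively closed in $X^\circ(t)\cap N$, since a limit with $H_i=t$ would have $G_i\ge t$ and hence lie outside $X^\circ(t)$. The function $F_{t,\mu}$ tends to $+\infty$ along every sequence in $D_k$ whose limit is not in $X^\circ(t)$. Step 2 will show that $D_k\neq\emptyset$ for large $k$. Thus $F_{t,\mu}$ attains its minimum over $D_k$ at some point $x^k$.

*Step 2: $x^k\to x^*$.* On $X^\circ(t)\cap N$, one of $G_i,H_i$ is smaller than $t$, and $(G_i-t,H_i-t)$ has distance at most $\sqrt2\,t$ from $L$. Hence $\pi_t(G_i,H_i)=O(t^2)$, and for some constant $C$,
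$$F_{t,\mu}(x^k)\ge f(x^k)-2q\mu\log t-C\mu .$$

Fix a small $\eta>0$, and let $z^k$ be the point with the following coordinates:

- $y=0$, $h=0$, and $g_j=-\eta$ for $j\in I_g$;
- $H_j=t/2$ for $j\in I_{+0}$, and $G_j=t/2$ for $j\in I_{0+}$;
- $(G_i,H_i)=(t/2,\eta)$ for $i\in J_G$, and $(G_i,H_i)=(\eta,t/2)$ for $i\in I_{00}\setminus J_G$.

For large $k$ we have $z^k\in D_k$. By Lemma 3.2(a), all products $\pi_t(G_i,H_i)$ at $z^k$ are at least $c_\eta t^2$ for some $c_\eta>0$. Therefore
$$F_{t,\mu}(z^k)\le f(z^k)-2q\mu\log t+C_\eta\mu .$$
Combining the two estimates gives $f(x^k)\le f(z^k)+(C+C_\eta)\mu_k$. Letting $k\to\infty$ and then $\eta\downarrow0$, we obtain $\limsup f(x^k)\le f(x^*)$. Every accumulation point of $\{x^k\}$ lies in $Y\cap N$, so $x^k\to x^*$.

*Step 3: the added constraints are inactive.* Suppose that, for some $i\in J_H$, the second inequality in (8) is an equation at $x^k$ for infinitely many $k$. Indices in $J_G$ are symmetric. We lower $F_{t,\mu}$ by changing only the coordinates $G_i,H_i$.

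In case (a), we have $(G_i-t,H_i-t)=\rho_kd$ with $0<\rho_k<t_k$. Replace this vector by $\rho_ke$. By (3), the new point lies in $D_k$ for large $k$. By (3) and (4), no factor of $\pi_t(G_i,H_i)$ decreases. By Lemma 3.2(b) and the continuity of $\nabla f$, the change in $f+\mu R_t$ is
$$\rho_k\big[\gamma_i(e_1-d_1)+\nu_i(e_2+1)+o(1)\big]\le\rho_k\Big[|\nu_i|\big(\tau(e_1-d_1)-(e_2+1)\big)+o(1)\Big].$$
By (3), this is negative for large $k$. In view of (2), it contradicts the minimality of $x^k$.

In case (b), we have $G_i=t$. Let $\ell$ be a Lipschitz constant of $\nabla\varphi$ near the origin. Then $\chi(\mu)\le\ell\mu$, so $t=o(\mu)$. Replace $(G_i,H_i)$ by $(t+\mu,t/2)$. For large $k$, the new point lies in $D_k$, and $f+\mu R_t$ changes by $O(\mu)$. Before the change, $\pi_t(G_i,H_i)\le\ell t^4/2$. After it,
$$\pi_t(G_i,H_i)\ge\frac{\mu t}2\Big(\frac{\chi(\mu)t}{2}-\frac{\ell t^2}8\Big)\ge\frac{\mu\chi(\mu)t^2}{8}.$$
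The product thus grows by a factor of at least $\mu\chi(\mu)/(4\ell t^2)$, which tends to infinity. The resulting decrease of $-\mu\log\pi_t$ outweighs the $O(\mu)$ term, and we again have a contradiction.

For large $k$, all added inequalities are therefore strict at $x^k$, and $x^k$ lies in the interior of $N$. Hence $x^k$ is a barrier minimizer. $\square$

**Remark 4.2.** If $\gamma_i>0>\nu_i$ for some $i\in I_{00}$, then $x^*$ is not C-stationary, and $f$ decreases linearly along the feasible coordinate direction $H_i$. For small $t$, the program NLP$(t)$ then has no KKT point in a fixed neighbourhood of $x^*$. Indeed, at such a point, $\partial_{H_i}f<0$ would force $H_i=t<G_i$, and this would give $\partial_{G_i}f=0$. The barrier minimizers of Theorem 4.1 are thus created by the barrier and do not approximate KKT points.

### 4.2 Convergence to $\tau$-Stationary Points

We now prove the matching positive result. The NCP-function may vary with $k$.

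**Theorem 4.3.** *Let the data of (1) be twice continuously differentiable. Let $t_k\downarrow0$, $\mu_k\downarrow0$, and let $\kappa_k\in(0,1]$ satisfy $\kappa_k\to\kappa\in[0,1]$ and $t_k/\kappa_k\to0$. Let $x^k$ be a barrier minimizer for $(t_k,\mu_k)$ and the function $\varphi_{\kappa_k}$. If $x^k\to x^*$ and MPEC-LICQ holds at $x^*$, then*

*(a) $x^*$ is A-stationary;*

*(b) if also $\mu_k/t_k\to0$, then $x^*$ is $\tau(\kappa)$-stationary.*

*Proof.* Clearly $x^*\in X$. Write $u_k=-\varphi_{\kappa_k}$, and omit the index from $t_k$ and $\mu_k$.

We first check that the remainder in (2) can be controlled uniformly in $k$. The number $\sigma$ belonging to $\kappa_k$ is at most $10/\kappa_k$. For $j\in I_{+0}$ and large $k$, the second case of (7) therefore applies, and with $w=t-H_j\in(0,t)$,
$$u_k(G_j-t,-w)=\kappa_kw\Big(G_j-t-\frac{(1-\kappa_k^2)w}{2\kappa_k}\Big).$$
The factor $\kappa_kw$ depends only on the coordinate $H_j$, and the last factor is bounded away from zero. Indices in $I_{0+}$ are symmetric. Hence the first and second derivatives of $R_t$ with respect to $y$, $g_j$ $(j\in I_g)$ and the bi-active coordinates are bounded uniformly in $k$.

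Stationarity at $x^k$ gives $\partial_yf=O(\mu)$ and $\partial_{g_j}f=\mu/g_j+O(\mu)$ for $j\in I_g$, where $g_j<0$. So $x^*$ is weakly stationary. Fix $i\in I_{00}$, and write $G=G_i(x^k)$, $H=H_i(x^k)$, $a=G-t$, $b=H-t$. Stationarity in these two coordinates gives
$$\frac\mu G+\mu\frac{\partial_1u_k}{u_k}(a,b)\to\gamma_i,\qquad\frac\mu H+\mu\frac{\partial_2u_k}{u_k}(a,b)\to\nu_i.\tag{9}$$

(a) Suppose that $\gamma_i,\nu_i<-c<0$. For large $k$, both derivatives of $u_k$ in (9) are negative. By Lemma 3.5(a), this forces $a,b<0$. Thus $u_k=r^2/2$ near $(a,b)$, where $r=\|(a,b)\|$, and (9) yields
$$0<\frac\mu G\le\frac{2\mu|a|}{r^2}-c .$$
It follows that
$$\frac{2\mu}r\ge c\qquad\text{and}\qquad\frac\mu{G^2}\le\frac{2|a|}{r^2}\Big(\frac{2\mu|a|}{r^2}-c\Big).$$
The same holds with $H$ and $b$ in place of $G$ and $a$.

Put $\omega:=2|ab|/r^2\in[0,1]$. The second derivative of $-\mu\log\pi_t$ in the unit direction $(b,-a)/r$ is
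$$
\begin{aligned}
\frac{\mu b^2}{r^2G^2}+\frac{\mu a^2}{r^2H^2}-\frac{2\mu}{r^2}
&\le-\frac{2\mu}{r^2}(1-\omega^2)-c\,\omega\,\frac{|a|+|b|}{r^2}\\
&\le-\frac cr\,(1-\omega^2+\omega)\ \le\ -\frac cr .
\end{aligned}
$$
Since $r\le\sqrt2\,t$, this tends to $-\infty$. All other terms in (2) have bounded second derivatives in this direction. This contradicts the local minimality of $x^k$.

(b) By (a) and symmetry, it remains to show that $\nu_i<0$ implies $\gamma_i\le\tau(\kappa)|\nu_i|$. Let $\nu_i<-c<0$. For large $k$, (9) and Lemma 3.5(b) give $\partial_2u_k<0$ and
$$c\le\mu\frac{|\partial_2u_k|}{u_k}\le\frac{2\mu}{|\min\{a,b\}|}.$$
Hence $\min\{G,H\}\ge t-2\mu/c$. Since $\mu=o(t)$, the terms $\mu/G$ and $\mu/H$ in (9) tend to zero.

By Lemma 3.5(a), the inequality $\partial_2u_k<0$ forces $b<0$. We then have $\partial_1u_k\le\tau(\kappa_k)|\partial_2u_k|$. For $a\ge0$ this is Lemma 3.5(a), and for $a<0$ the left-hand side is negative. Multiplying by $\mu/u_k$ and passing to the limit completes the proof. $\square$

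Together, the two theorems determine exactly what can be gained by exchanging the NCP-function within the $\kappa$-regular class.

**Corollary 4.4.** *Let $0<\kappa\le1$ and $\tau\ge0$. The following statements are equivalent.*

*(a) There are a $\kappa$-regular function and sequences $t_k\downarrow0$, $\mu_k\downarrow0$ such that, for every MPEC with $C^2$ data, every limit of barrier minimizers that satisfies MPEC-LICQ is $\tau$-stationary.*

*(b) $\tau\ge\tau(\kappa)$.*

*Proof.* If (b) holds, take $\varphi_\kappa$ and $\mu_k=t_k^2$, and apply Theorem 4.3. Otherwise, choose $\gamma\in(\tau,\tau(\kappa))$ and consider
$$\min\ \gamma x_1-x_2\quad\text{s.t.}\quad x\in L .\tag{10}$$
The origin is a strict minimizer on the branch $x_2=0$ and is not $\tau$-stationary. By Lemma 3.4(a) and Theorem 4.1(a), it is a limit of barrier minimizers for every $\kappa$-regular function and all parameter sequences. $\square$

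Applying Theorem 4.1(b) to (10) with arbitrary $\gamma>0$ shows that Theorem 4.3(a) is sharp as well.

**Corollary 4.5.** *Use $\varphi_{\kappa_k}$ with $\kappa_k=\sqrt{t_k}\le 1$, and let $\mu_k=o(t_k)$. Then NLP$(t_k)$ has the same feasible set and, up to scaling of multipliers, the same KKT points as in [6]. For $C^2$ data, every limit of barrier minimizers that satisfies MPEC-LICQ is M-stationary.*

*Proof.* The first statement holds for all admissible functions. The second is Theorem 4.3(b) with $\tau(0)=0$. $\square$

The cost of this modification is that the multipliers of the regularized constraints grow by the factor $1/\kappa_k$, while the Lipschitz constant of $\nabla\varphi_{\kappa_k}$ stays equal to one.

For comparison, we record the situation for the Scholtes regularization $G_i,H_i\ge0$, $G_iH_i\le t$. Its barrier function is obtained with $\pi_t(r,s)=rs(t-rs)$. The next statement is a variant of known second-order results, see [13] and also [9].

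**Proposition 4.6.** *Let the data be twice continuously differentiable, and let $x^k$ be barrier minimizers of the Scholtes regularization with $t_k\downarrow0$ and $\mu_k\downarrow0$. If $x^k\to x^*$ and MPEC-LICQ holds at $x^*$, then $x^*$ is M-stationary.*

*Proof.* For $j\notin I_{00}$, use the product $G_jH_j$ as a coordinate in place of its vanishing factor. The functions $f_k:=f-\mu_k\sum_{j\notin I_g}\log(-g_j)$ converge to $f$ in $C^2$ near $x^*$. Weak stationarity follows as in Theorem 4.3.

For $i\in I_{00}$, move along the coordinate curve $s\mapsto(G_ie^{s},H_ie^{-s})$. Only the part $f_k$ of the barrier function changes. Let $\gamma^k,\nu^k$ be its partial derivatives with respect to $G_i,H_i$ at $x^k$. Then
$$\gamma^kG_i=\nu^kH_i,\qquad\gamma^kG_i+\nu^kH_i+O(G_i^2+H_i^2)\ge0 .$$
The equation gives $\gamma_i\nu_i\ge0$, and the inequality excludes $\gamma_i,\nu_i<0$. $\square$

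## 5 Examples

In this section $\varphi=\varphi_{KS}$. Theorem 4.1 shows that spurious barrier minimizers exist. Our first example shows that following the central path can lead to them. Consider
$$\min\ f(x)=\tfrac12\big(x_1-2x_2+\tfrac12\big)^2+\tfrac12(x_2-1)^2\quad\text{s.t.}\quad x\in L.\tag{11}$$
The objective is strongly convex, with
$$\partial_1f=x_1-2x_2+\tfrac12,\qquad\partial_2f=-2\,\partial_1f+x_2-1 .$$
MPEC-LICQ holds everywhere. The only C-stationary point is the solution $(0,\frac25)$. At the origin, the multipliers are $(\frac12,-2)$.

**Proposition 5.1.** *For (11), there is a smooth family $x(t,\mu)$, with $0<t\le1$ and $\mu>0$, of barrier minimizers with positive definite Hessian such that:*

*(a) for each $t$ and all sufficiently large $\mu$, the point $x(t,\mu)$ is the unique global minimizer of $F_{t,\mu}$;*

*(b) for all sufficiently small $\mu$, the point $x(1,\mu)$ is the only stationary point of $F_{1,\mu}$;*

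*(c) for fixed $t<\frac12$ and $\mu\downarrow0$, we have $x(t,\mu)\to(t,t)$, which is not a KKT point of NLP$(t)$;*

*(d) $x(t,\mu)\to(0,0)$ as $(t,\mu)\to(0,0)$.*

*Proof.* Put $a=x_1-t$ and $w=t-x_2$. On the set $\{x_1>t,\ 0<x_2<t\}$, the function
$$\tilde F:=f-\mu(\log x_1+\log x_2+\log a+\log w)$$
is strongly convex and tends to infinity at the boundary. Let $x(t,\mu)$ be its minimizer, which is smooth by the implicit function theorem. It satisfies
$$\partial_1f=\frac\mu{x_1}+\frac\mu a,\qquad\partial_2f=\frac\mu{x_2}-\frac\mu w.\tag{12}$$
Since $x_2<1$, we get
$$\frac\mu w=\frac\mu{x_2}+2\,\partial_1f+1-x_2>\frac{2\mu}a ,$$
that is, $a>2w$. As $F_{t,\mu}=\tilde F$ wherever $a>w>0$, the point $x(t,\mu)$ is a barrier minimizer with positive definite Hessian. It is also the only stationary point in that region.

(a) The function $F_{t,\mu}$ attains its minimum. On $X^\circ(t)$, the product $\pi_t$ is unbounded, but it is bounded where $x_1+x_2\le2$. For large $\mu$, every global minimizer therefore has $x_1+x_2>2\ge2t$. Since $\pi_t$ is symmetric and
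$$f(x_1,x_2)-f(x_2,x_1)=(x_2-x_1)\big(2x_1+2x_2-\tfrac52\big),$$
it also has $x_1\ge x_2$. Hence it lies in the region $a>w>0$.

(b) Let $x^k$ be stationary points of $F_{1,\mu_k}$ with $\mu_k\downarrow0$. If $x^k_j\ge3$ for $j=1$ or $j=2$, then $\partial_jf(x^k)\ge\frac32$, whereas stationarity gives $\partial_jf(x^k)\le\mu_k$. The sequence is therefore bounded.

Since $\partial_1u+\partial_2u\le0$ everywhere, stationarity also gives
$$\partial_1f(x^k)+\partial_2f(x^k)\le\frac{\mu_k}{x_1^k}+\frac{\mu_k}{x_2^k}.$$
At $(1,1)$, the left-hand side equals $\frac12$. So the corner is not an accumulation point.

At every other feasible point of NLP$(1)$, LICQ holds. Every accumulation point is thus a KKT point, and there are three possibilities.

- If the regularized constraint were inactive, convexity would give the unconstrained minimizer $(\frac32,1)$. But the constraint is active there.
- On the edge $x_1=1<x_2$, we would need $\partial_2f=0$, but $\partial_2f=5x_2-4>0$.
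- On the edge $x_2=1<x_1$, the condition $\partial_1f=0$ gives $(\frac32,1)$.

Hence $x^k\to(\frac32,1)$, and $x^k$ eventually lies in the region $a>w>0$.

(c), (d) By the monotonicity of $\nabla f$ and (12),
$$\big(\tfrac12-t\big)a+(2-3t)w=\nabla f(t,t)^T\begin{pmatrix}a\\-w\end{pmatrix}\le\nabla f\big(x(t,\mu)\big)^T\begin{pmatrix}a\\-w\end{pmatrix}\le3\mu .$$
This proves both limits. At $(t,t)$, the only active constraint has a vanishing gradient, while $\nabla f(t,t)\ne0$. $\square$

Consider continuation from the global barrier minimizer for large $\mu$, or from any stationary point for $t=1$ and small $\mu$. Along every parameter curve in $(0,1]\times(0,\infty)$ that tends to $(0,0)$, it ends at the origin. The value $t=1$ is the initial parameter used for the MacMPEC tests in [6]. By contrast, barrier minimizers of the Scholtes regularization, and of the regularization in Corollary 4.5, can converge only to $(0,\frac25)$.

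Following the path only approximately need not help. Since $a>2w$, the ellipsoid
$$\big\{x(t,\mu)+v\ \big|\ v^T\nabla^2F_{t,\mu}(x(t,\mu))\,v\le\mu/9\big\}$$
lies in the region where $F_{t,\mu}=\tilde F$. A Newton-type method whose iterates stay in these ellipsoids cannot distinguish NLP$(t)$ from the convex program with barrier function $\tilde F$.

The second example shows that spurious limits are not exceptional.

**Example 5.2.** Minimize $\frac12\|x-\xi\|^2$ over $L^q$, where $\xi\in\mathbb R^{2q}$ is a standard Gaussian vector, and let $\mu_k=o(t_k)$. By Theorems 4.1(a) and 4.3(b), the set of limits of barrier minimizers is almost surely a product over the pairs. For a pair with data $(\xi_1,\xi_2)$, the factor consists of the local minimizers on $L$, together with the origin if $\xi_1\xi_2<0<\xi_1+\xi_2$.

This last event has probability $\frac14$, and the origin is then not C-stationary. The fraction of limits that are C-stationary is therefore $2^{-Z}$, where $Z$ is binomially distributed with parameters $q$ and $\frac14$. $\diamond$

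## 6 Final Remarks

The L-shaped set of [6] connects the two branches of each complementarity constraint, but its logarithmic barrier can block the connection. Among $\kappa$-regular NCP-functions, the best possible guarantee for barrier minimizers is $\tau(\kappa)$-stationarity. The function of Kanzow and Schwartz has the largest possible value $\kappa=1$ and is optimal for that value. Any smaller set of spurious multipliers requires a more degenerate constraint.

Our results are restricted to the logarithmic barrier and to limits satisfying MPEC-LICQ. For admissible functions that are neither $\kappa$-regular nor homogeneous, we obtain spurious limits in general only under the coupling in Theorem 4.1(b). A solver that takes long steps may leave a spurious central path, and we have not measured how often such paths are responsible for the benchmark results in [8, 11]. A numerical test of the functions $\varphi_\kappa$ within an interior-point code would be a natural next step.
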